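# Exact Conditions for Minimax Pathology on Homogeneous Game Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nau proved that minimax search on his game trees $G(m,n)$ tends to a random choice as the depth increases, provided that both extreme values of the evaluation function have probability greater than a constant $w(m+n)$. His condition is not necessary, and it does not apply to continuously distributed evaluations.

This paper gives a necessary and sufficient condition. It holds for independent evaluations with arbitrary distributions on won and lost positions, on trees of constant branching factor in which the numbers of winning moves are independent and identically distributed. For $G(m,n)$ it yields the best possible constant in Nau's theorem. That constant equals $w(m+n)$ only when $m^{m+n}>(m+1)^{m+n-1}$, and for fixed $m\ge2$ it is asymptotic to $n^{-m/(m-1)}$. For continuous distributions, pathology is decided by one number associated with the evaluation function and by the sign of one polynomial. In particular, an arbitrarily weak informative continuous evaluation function gives asymptotically perfect decisions on every $G(m,n)$ satisfying the inequality above.

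**Key Words and Phrases:** Game playing, minimax search, pathology, monotone difference equations

## 1. Introduction

A program that cannot search a game to its end must estimate the values of the positions at which it stops. Minimaxing may filter out the errors in these estimates, or it may amplify them until the move chosen is no better than a guess. The second outcome is called *pathology*. It was discovered by Nau [7] and Beal [1].

Nau studied the trees $G(m,n)$, in which every position has $b=m+n$ moves and every won position has exactly $m$ winning moves. Let $w=w(b)$ be the root in $(0,1)$ of $(1-w)^b=w$. His main theorem [7, Theorem 5.2] concerns symmetrically bounded evaluation functions of finite range. If both extreme values have probability greater than $w$, then the probability of correct decision tends to $m/b$. Thus each such function is pathological on all but finitely many $G(m,n)$. The remaining trees were examined numerically, and many of them were pathological too.

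Nau later proved a sufficient condition for pathology on any tree of large enough constant branching factor [8]. Pearl [11] analyzed trees with independent terminal values by thresholding the evaluations and following the two resulting error probabilities, a reduction that is also used here. Schrüfer [12] allowed a random number of winning moves. He showed that sufficiently small errors in a two-valued evaluation die out when the probability of a unique winning move is below $1/b$. The propagation of small errors on a fixed tree is governed by leaf-disjoint strategies [3]. Real-valued models and the granularity of evaluations have been studied, in large part by simulation, in [5, 9], and pathology in Monte Carlo tree search in [10]. To our knowledge, this work does not determine which evaluation functions are pathological on $G(m,n)$ or on Schrüfer's trees.

The present paper answers that question, assuming as in [7] that the evaluations are independent given the tree. There are three principal results.

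(1) There is an exact criterion for pathology, valid for any distribution of the number of winning moves and any pair of evaluation distributions (Theorem 5.1).

(2) Nau's theorem holds with $w$ replaced by a number $v(m,n)\le w$, and with no smaller nonnegative number (Theorem 5.2). Here $v(1,n)=0$, and for $m\ge2$, $v(m,n)$ is the least positive root of
$$a=(1-a)^n\bigl(1-(1-a)^{m+n}\bigr)^m .$$

(3) For continuous distributions the criterion requires no iteration (Theorem 5.4). On $G(m,n)$ it takes the following form. Choose a threshold at which the distribution functions on lost and won positions have values $p$ and $q$ with $p=(1-q)^b$, and suppose that $0<q<p$. The probability of correct decision tends to $1$ if $p(1-p)^m<q(1-q)^m$, to $m/b$ if the inequality is reversed, and to an intermediate value if equality holds.

As an example, Nau's function $e_6$ is pathological on all 39 trees $G(m,n)$ with $m+n=40$. If ties among its static values are broken by independent uniform perturbations, then only the trees with $m\le8$ remain pathological, and on the others the probability of correct decision tends to 1.

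Section 2 sets up the model, and Section 3 defines the constant $v$. Section 4 analyzes the recurrence for the error probabilities, and Section 5 deduces the main theorems. Numerical examples are given in Section 6 and conclusions in Section 7, followed by a glossary.

## 2. A Mathematical Model

### 2.1. Game Trees

Fix an integer $b\ge2$ and a random variable $M$ with values in $\{1,\dots,b\}$ such that $\Pr[M<b]>0$. (Otherwise no move below the root could be a mistake.) Each node is *won* or *lost* for the player who moves there. A lost node has $b$ won children. A won node has $M$ lost children and $b-M$ won children, with an independent copy of $M$ at each won node.

The decision is made at a won root having exactly $m\ge1$ lost children and $n=b-m\ge1$ won children. It is *correct* if a lost child is chosen.

Taking $M=m$ throughout gives $G(m,n)$. The general case includes the critical win–loss games of [10], in which $M-1$ is binomial.

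### 2.2. Choosing a Move

Evaluations are expressed from the viewpoint of the player to move. Given the tree, the static values $e(g)$ are independent real random variables, with distribution $W$ at won nodes and $L$ at lost nodes. We also write $W(t)$ and $L(t)$ for the distribution functions, and call $e$ *continuous* if both are continuous. The minimax values are
$$e_0(g)=e(g),\qquad e_{k+1}(g)=-\min\{e_k(g')\mid g'\text{ is a child of }g\}.$$
A depth $d$ search chooses uniformly among the children of the root that minimize $e_{d-1}$. Let $D_d$ be the probability, over the tree, the evaluations and this choice, that the decision is correct. We call $e$ *pathological* if $D_d\to m/b$.

In *Nau's model*, $e$ takes values in $\{0,\dots,r\}$ from Max's viewpoint, with probability function $f(i)$ where Max wins and $f(r-i)$ where Min wins. It is *symmetrically bounded by $h$* if the least and greatest points of the support of $f$ are $h$ and $r-h$. Subtracting $r/2$ and changing signs at Min's nodes puts this model in the present form. Then $W$ is a translate of $f$, and $L$ is the mirror image of $W$.

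### 2.3. Error Pairs

A *cut* is a set of the form $\emptyset$, $\mathbb R$, $(-\infty,t)$ or $(-\infty,t]$. Let $L_k$ and $W_k$ be the distributions of $e_k$ at lost and won nodes. For a cut $H$, put $p=L_k(H)$ and $q=W_k(H)$. The *error pair* of $H$ is the point $(x,y)\in[0,1]^2$ defined by
$$p=(1-x)^b,\qquad q=y. \tag{2.1}$$
Through (2.1), $p$ and $q$ will be regarded as functions on the square. The pair $(0,0)$ represents perfect separation of won from lost nodes. The cuts $\emptyset$ and $\mathbb R$ give $(1,0)$ and $(0,1)$, and we reserve the word *corners* for these two points. Let $\Gamma_k$ be the set of all error pairs of $e_k$.

The map $H\mapsto H^*=\{-s\mid s\notin H\}$ permutes the cuts. Moreover, $e_{k+1}(g)\in H^*$ exactly when no child $g'$ has $e_k(g')\in H$. Hence
$$L_{k+1}(H^*)=(1-q)^b,\qquad W_{k+1}(H^*)=E\bigl[(1-p)^M(1-q)^{b-M}\bigr]. \tag{2.2}$$
Define
$$\varphi(x)=1-(1-x)^b,\qquad F(x,y)=E\bigl[\varphi(x)^M(1-y)^{b-M}\bigr],\qquad T(x,y)=(y,F(x,y)).$$
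Then (2.2) says that $\Gamma_{k+1}=T\Gamma_k$. An orbit of $T$ will be written $z_k=(q_{k-1},q_k)$, so that
$$q_{k+1}=F(q_{k-1},q_k). \tag{2.3}$$
The polynomial $F$ satisfies $F_x\ge0\ge F_y$ on the square, with strict inequalities on the open square. The map $T$ takes the open square into itself.

Write $(x,y)\preceq(x',y')$ if $x\ge x'$ and $y\le y'$. Two points are *comparable* in this order exactly when $(x-x')(y-y')\le0$. Since cuts are nested, any two points of $\Gamma_k$ are comparable. The set $\Gamma_k$ is also compact, because every sequence of cuts has a monotone subsequence, whose limit is a cut.

A *tradeoff curve* is a connected set of pairwise comparable points that contains both corners. If $e$ is continuous, then $\Gamma_0$, and hence every $\Gamma_k$, is a tradeoff curve. Such a curve has exactly one point for each value of $\tau=y-x$ in $[-1,1]$, and its coordinates are monotone 1-Lipschitz functions of $\tau$. Comparable points with the same $\tau$ coincide. Thus a point of the square that is comparable with every point of a tradeoff curve lies on that curve.

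### 2.4. The Probability of Correct Decision

Plot the points $(p,q)$ of $\Gamma_k$ and bridge the gaps by line segments. Apart from vertical pieces, the result is the graph of a nondecreasing function $\gamma_k$ on $[0,1]$. We have
$$D_{k+1}=\int_0^1 m(1-s)^{m-1}\bigl(1-\gamma_k(s)\bigr)^n\,ds. \tag{2.4}$$
To see this, break ties at the root with independent uniform labels. A child with value $t$ and label $u$ is preceded by an independent lost child with probability $s=L_k((-\infty,t))+uL_k(\{t\})$. For a lost child, $s$ is uniform on $[0,1]$, and the corresponding probability of being preceded by a won child is almost surely $\gamma_k(s)$. Conditioning on the first of the $m$ lost children gives (2.4).

When $\gamma_k(s)=s$, the integral equals $m/b$. Therefore
$$\max_{\Gamma_k}|p-q|\to0\quad\text{implies}\quad D_d\to m/b. \tag{2.5}$$
Similarly, since $\gamma_k$ is nondecreasing,
$$\operatorname{dist}\bigl((0,0),\Gamma_k\bigr)\to0\quad\text{implies}\quad D_d\to1. \tag{2.6}$$

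## 3. The Critical Error Level

### 3.1. The Basic Definition

Let $R(a)=F(a,a)$. Then $R(0)=0$, $R(w)=w$ and $R(1)=\Pr[M=b]<1$. In particular, the polynomial $R$ has finitely many fixed points. Note that $w<1/2$, and that $w\sim(\ln b)/b$ as $b\to\infty$.

*Definition 3.1.* The *critical error level* is
$$v=\sup\{a\in[0,w)\mid R(a)\le a\}.$$
For $G(m,n)$ it is denoted by $v(m,n)$.

Put $\theta=w/(1-w)=(1-w)^{b-1}$. Differentiation gives $F_x(w,w)=b\theta^2E[M]$ and $F_y(w,w)=-\theta(b-E[M])$, whence
$$R'(w)-1=(\theta E[M]-1)(b\theta+1). \tag{3.1}$$
We shall also use the function
$$\eta(x)=\frac{x\varphi'(x)}{\varphi(x)}=\frac{b}{\sum_{i=0}^{b-1}(1-x)^{-i}},$$
which decreases strictly from 1 to 0 on $(0,1)$.

### 3.2. The Trees $G(m,n)$

**Theorem 3.2.** *On $G(m,n)$, exactly one of the following holds.*

(1) *$m^b<(m+1)^{b-1}$. Then $v<w$, the fixed points of $R$ are $0$, $v$ and $w$, and $R(a)>a$ exactly on $(v,w)$. Also, $v=0$ if and only if $m=1$.*

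(2) *$m^b>(m+1)^{b-1}$, or equivalently $m>(1-w)/w$. Then $v=w$, and $R(a)<a$ on $(0,w)$.*

*If $m\ge2$, then $v$ is the least positive fixed point of $R$, and $m\eta(v)>1$. For fixed $m\ge2$, $v(m,n)\sim n^{-m/(m-1)}$ as $n\to\infty$.*

**Proof.** The integers $m^b$ and $(m+1)^{b-1}>1$ are coprime, and hence unequal. Since $(1-a)^b-a$ is decreasing, the numbers $m\theta-1$, $w-1/(m+1)$ and $m^b-(m+1)^{b-1}$ have the same sign.

Let $\rho(a)=R(a)/a$. Then $\rho(w)=1$, and
$$\frac{a\rho'(a)}{\rho(a)}=m\eta(a)-1-\frac{na}{1-a}$$
decreases strictly from $m-1$ to $-\infty$. If $m=1$, then $\rho$ is strictly decreasing, which gives (1) with $v=0$.

If $m\ge2$, then $\rho$ rises strictly from 0 and falls strictly back to 0. By (3.1), $\rho'(w)$ has the sign of $m\theta-1$. So $\rho=1$ has exactly two roots, of which $w$ is the larger in case (1) and the smaller in case (2). In both cases $v$ is the smaller root, and $\rho'(v)>0$ gives $m\eta(v)>1$.

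Finally, $R(a)\le(ba)^m$ gives $v\ge b^{-m/(m-1)}$. For fixed $m$ and $\varepsilon>0$, the value of $\rho$ at $(1+\varepsilon)b^{-m/(m-1)}$ tends to $(1+\varepsilon)^{m-1}>1$. This gives the matching upper bound. □

## 4. Preliminary Theorems

In this section $M$ is again arbitrary. For a point $z$, $\max z$ and $\min z$ denote its larger and smaller coordinates.

**Theorem 4.1.** *The following properties hold.*

(1) *$T$ reverses the order $\preceq$, and so preserves comparability.*

(2) *$T$ maps each of the sets $\{p\ge q\}$ and $\{p\le q\}$ into itself.*

(3) *If $R(a)\ge a$ and $\max z\ge a$, then $\max Tz\ge a$. If $R(a)\le a$ and $\min z\le a$, then $\min Tz\le a$.*

(4) *If every orbit starting in a compact set tends to the set of corners, then the convergence is uniform. An orbit $(z_k)_{k\le0}$ that tends to the set of corners as $k\to-\infty$ consists of corners.*

**Proof.** Part (1) follows from the monotonicity of $F$, and part (2) from (2.2).

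For (3), let $z=(x,y)$ with $\max z\ge a$. If $y\ge a$, then the first coordinate of $Tz$ is at least $a$. Otherwise $x\ge a>y$, and $F(x,y)\ge R(a)\ge a$. The second assertion follows by reversing the inequalities.

For (4), note that $T$ exchanges the corners and that $F_x(1,0)=F_x(0,1)=F_y(0,1)=0$. Thus the Jacobian of $T^2$ is strictly upper triangular at each corner, and that of $T^4$ is zero. On a small ball about each corner, $T^4$ therefore reduces the distance to that corner by at least half. The preimages of these balls under $T^{4i}$ form an increasing open cover of the given compact set, which proves the first assertion. For the second, if $k$ is sufficiently negative, then the distance from $z_k$ to the corners is at most $2^{-i}$ times that from $z_{k-4i}$ for every $i$. Hence it is zero. □

The forward half of the next theorem is a known property of monotone second-order recurrences; see Camouzis and Ladas [2]. The same argument works backward.

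**Theorem 4.2.** *For any solution of (2.3) in $[0,1]$, defined for $k\ge-1$ or for $k\le0$, the terms of even index converge, and so do the terms of odd index.*

**Proof.** The map $T^2$ preserves $\preceq$. So if $z_k$ and $z_{k+2}$ are comparable, then $z_k,z_{k+2},z_{k+4},\dots$ is monotone in each coordinate. This settles the forward case if some such $k$ exists. It settles the backward case if such $k$ can be arbitrarily negative, since then every $k\le-2$ has the property.

In the remaining cases, $(q_{k+1}-q_{k-1})(q_{k+2}-q_k)>0$ for all $k$ of large absolute value. The differences $q_{k+2}-q_k$ then have a constant sign, and both subsequences are again eventually monotone. □

If the two limits are $a\ge c$, we call $(a,c)$ the *limit pair* of the orbit. It satisfies
$$F(a,c)=a,\qquad F(c,a)=c. \tag{4.1}$$
The next theorem restricts the solutions of (4.1), whatever the distribution of $M$.

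**Theorem 4.3.** *Let $a\ge c$ satisfy (4.1). Then $R(a)\le a$ and $R(c)\ge c$, and one of the following holds:*

(1) *$(a,c)=(1,0)$;*

(2) *$c=0<a<w$, and $F_x(0,a)<1$;*

(3) *$a=c\le w$;*

(4) *$c>w$.*

**Proof.** Monotonicity gives $R(a)\le F(a,c)=a$ and $R(c)\ge F(c,a)=c$. If $a=1$, then $E[(1-c)^{b-M}]=1$, so $c=0$. It remains to show that $c<a<1$ and $c\le w$ imply (2).

Let $\chi(x)=\varphi(x)^b/x$. Since $x\chi'/\chi=b\eta-1$, the function $\chi$ first increases strictly and then decreases strictly. Also $\chi(w)=\chi(1)=1$. Thus $\chi$ is strictly increasing on $(0,w]$ and exceeds 1 on $(w,1)$.

Suppose that $c>0$. Then $\chi(a)>\chi(c)$. For $1\le j\le b$, put
$$Q_j=\frac{\varphi(a)^j(1-c)^{b-j}/a}{\varphi(c)^j(1-a)^{b-j}/c}.$$
We have $Q_1=\eta(c)/\eta(a)>1$ and $Q_b=\chi(a)/\chi(c)>1$. Since $\ln Q_j$ is an affine function of $j$, every $Q_j$ exceeds 1. Averaging the numerators and the denominators over $j=M$ gives $F(a,c)/a>F(c,a)/c$, contrary to (4.1).

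Hence $c=0$. Now $a=E[\varphi(a)^M]>\varphi(a)^b$, so $\chi(a)<1$ and $a<w$. Finally,
$$F_x(0,a)=\Pr[M=1]\,\varphi'(a)=\eta(a)\,\frac{\Pr[M=1]\,\varphi(a)}{a}\le\eta(a)\,\frac{F(a,0)}a=\eta(a)<1.\qquad\square$$

Convergence of individual orbits does not determine the limit of (2.4), because it need not be uniform on $\Gamma_0$. To identify the limits of the sets $\Gamma_k$, we study backward orbits. For a fixed point $\sigma$ of $R$, a *$\sigma$-history* of $z$ is an orbit $(z_k)_{k\le0}$ in the square such that $z_0=z$ and every $z_k$ is comparable with $(\sigma,\sigma)$. The next theorem is akin to results on unstable curves of planar competitive maps [4].

**Theorem 4.4.** *Let $\sigma\in(0,w]$ be a fixed point of $R$.*

(1) *Any two points of the open square that have $\sigma$-histories are comparable.*

(2) *Every point that has a $w$-history satisfies $p=q$.*

**Proof.** The limit pair $(a,c)$ of a $\sigma$-history satisfies $c\le\sigma\le a$, which rules out case (4) of Theorem 4.3. In case (1), $z_0$ is a corner, by Theorem 4.1(4).

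Case (2) requires $\sigma<w$. In that case, consider the parity class of indices along which $q_k\to0$. The polynomial $F(x,y)/x$ has the value $F_x(0,a)<1$ at $(0,a)$, so $q_{k+2}\le q_k$ for all sufficiently negative $k$ in the class. Since the backward limit is 0, these terms vanish. As $F(0,y)=0$, all terms in the class vanish, and $z_0$ is on the boundary of the square.

Thus the history converges to $(\sigma,\sigma)$ if $z_0$ is in the open square, and also if $\sigma=w$ and $z_0$ is not a corner. We claim that the endpoints of any two $\sigma$-histories converging to $(\sigma,\sigma)$ are comparable.

For two such histories $(q_k)$ and $(q'_k)$, the mean value theorem shows that $\delta_k=q_k-q_k'$ satisfies
$$\delta_{k+1}=A_k\delta_{k-1}-B_k\delta_k, \tag{4.2}$$
where $A_k,B_k\ge0$ are the values of $F_x$ and $-F_y$ at a point between $z_k$ and $z'_k$. As $k\to-\infty$, they tend to $A=F_x(\sigma,\sigma)>0$ and $B=-F_y(\sigma,\sigma)>0$. Choose $\lambda$ and $\mu$ with $A<\lambda<\mu<A+B^2$.

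First compare one history with the constant sequence $\sigma$. Here $\delta_{k-1}\delta_k\le0$, so
$$|\delta_{k+1}|=A_k|\delta_{k-1}|+B_k|\delta_k|\ge(A_k+B_kB_{k-1})\,|\delta_{k-1}|.$$
Hence $|q_{-2i}-\sigma|=O(\mu^{-i})$ as $i\to\infty$. The same bound holds for the other history.

Now compare the two histories with each other, and suppose that $z_0$ and $z_0'$ are incomparable. By Theorem 4.1(1), so are $z_k$ and $z'_k$ for every $k\le0$. The $\delta_k$ are then nonzero and of one sign, and (4.2) gives $|\delta_{k+1}|\le A_k|\delta_{k-1}|$. Hence $|\delta_{-2i}|\ge C\lambda^{-i}$ for some $C>0$. This contradicts $|\delta_{-2i}|=O(\mu^{-i})$, and proves the claim and part (1).

For part (2), let $N=\{p=q\}=\{(x,(1-x)^b)\mid 0\le x\le1\}$. This is a tradeoff curve through $(w,w)$, and $T$ maps it bijectively onto itself. So every point of $N$ has a $w$-history. The corners are comparable with all points. By the claim, any point with a $w$-history is therefore comparable with every point of $N$, and so lies on $N$. □

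**Corollary 4.4.1.** *Let $\sigma$ be a fixed point of $R$, and suppose that $\operatorname{dist}((\sigma,\sigma),\Gamma_k)\to0$. Then every limit of points of $\Gamma_{k_j}$ with $k_j\to\infty$ has a $\sigma$-history. If $\sigma=w$, then $\max_{\Gamma_k}|p-q|\to0$.*

**Proof.** Trace each of the given points back through $\Gamma_{k_j-1},\Gamma_{k_j-2},\dots$, and pass to a diagonal subsequence to obtain a backward orbit of the limit. Each of its terms is comparable with $(\sigma,\sigma)$, since comparability holds within each $\Gamma_k$ and is preserved in limits. The last assertion follows from Theorem 4.4(2) and compactness. □

A tradeoff curve contains exactly one point of the form $(a,a)$. We call $a$ its *crossing level*. For $a\in[0,1]$, define
$$\sigma(a)=\begin{cases}\text{the least fixed point of }R\text{ above }a&\text{if }R(a)>a,\\ a&\text{if }R(a)=a,\\ \text{the greatest fixed point of }R\text{ below }a&\text{if }R(a)<a.\end{cases} \tag{4.3}$$
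These fixed points exist because $R(0)=0$ and $R(1)<1$.

**Theorem 4.5.** *Let $\Gamma$ be a tradeoff curve, and let $a_k$ be the crossing level of $T^k\Gamma$. Then $a_k$ converges monotonically to $\sigma(a_0)$.*

**Proof.** Every $z\in T^k\Gamma$ satisfies $\min z\le a_k\le\max z$. Theorem 4.1(3) therefore gives two implications. If $R(a)\ge a$ and $a_k\ge a$, then $a_{k+1}\ge a$. If $R(a)\le a$ and $a_k\le a$, then $a_{k+1}\le a$. These settle the case $R(a_0)=a_0$.

Let $R(a_0)>a_0$. By induction, $a_k\le a_{k+1}\le\sigma(a_0)$. Suppose that the limit $a$ is less than $\sigma(a_0)$, so that $R(a)>a$. Choose points of $T^{k-2}\Gamma$ that $T^2$ maps to $(a_k,a_k)$, and let $(x,y)$ be an accumulation point of them. Then $(x,y)$ is comparable with $(a,a)$, and
$$F(x,y)=a,\qquad F(y,a)=a.$$
Since $F(a,a)>a$, the second equation forces $y<a$. Comparability then forces $x\ge a$. But now $F(x,y)\ge R(a)>a$, a contradiction. The case $R(a_0)<a_0$ follows by reversing the inequalities. □

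## 5. The Central Results

Call a point $(q_{-1},q_0)$ *low* if the sequence (2.3) satisfies $\sup_k q_k<w$, and *high* if it satisfies $\inf_k q_k>w$. A low point has $p>w>q$, and a high point has $p<w<q$. A low point and a high point are never comparable, so $\Gamma_0$ cannot contain both.

**Theorem 5.1.** *In the model of Section 2, let $W$ and $L$ be arbitrary.*

(1) *If $\Gamma_0$ contains a low point, then $\liminf D_d>m/b$.*

(2) *If $\Gamma_0$ contains a high point, then $\limsup D_d<m/b$.*

(3) *Otherwise $\max_{\Gamma_k}|p-q|\to0$, and $D_d\to m/b$.*

*Thus $e$ is pathological if and only if none of its error pairs is low or high.*

**Proof.** By Theorem 4.1(3) with $a=w$, if one term $q_k$ is at least $w$, then infinitely many are. The same holds with "at most." So a point is low exactly when both members of its limit pair are below $w$, and high exactly when both are above $w$. By Theorem 4.3, every other orbit tends to $(w,w)$ or to the set of corners.

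For (1), choose $z\in\Gamma_0$ and $\varepsilon>0$ such that $\max T^kz\le w-\varepsilon$ for all $k$. Let $z'$ belong to the compact set $\Gamma_0\cap\{p\le q\}$. Then $z'$ is not low, and comparability gives $\min T^kz'\le w-\varepsilon$ for all $k$. Hence its orbit tends to the corners, where $p=q$. This convergence is uniform in $z'$ by Theorem 4.1(4). The other orbits from $\Gamma_0$ stay in $\{p\ge q\}$. It follows that $\gamma_k(s)\le s+o(1)$, uniformly in $s$.

Moreover, $T^kz$ has $p>w$ and $q\le w-\varepsilon$, so $\gamma_k(s)\le w-\varepsilon$ for $s<w$. Substituting both bounds into (2.4) gives $\liminf D_d>m/b$.

For (2), choose $z\in\Gamma_0$ with $\min T^kz\ge w+\varepsilon$ for all $k$. A point $z'\in\Gamma_0\cap\{p\ge q\}$ is not high, and it satisfies $\max T^kz'\ge w+\varepsilon$. So its orbit tends to the corners. As before, $\gamma_k(s)\ge s-o(1)$ uniformly, and $\gamma_k(s)\ge w+\varepsilon$ for $s>w$. Now apply (2.4).

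For (3), if some orbit from $\Gamma_0$ tends to $(w,w)$, apply Corollary 4.4.1. If none does, then all orbits tend uniformly to the corners. In both cases $\max_{\Gamma_k}|p-q|\to0$, and (2.5) applies. □

**Corollary 5.1.1.** *Every low point lies in $[0,v]^2$. If $R$ has no fixed point above $w$, then there are no high points.*

*Consequently, suppose that $R$ has no fixed point above $w$, or that $W(t)\le L(t)$ for all $t$. Then $e$ is pathological unless some cut $H$ satisfies both $W(H)\le v$ and $L(H)\ge(1-v)^b$.*

**Proof.** Let $z$ be low, with limit pair $(a,c)$. Then $a<w$ and $R(a)\le a$, so $a\le v$. Suppose that $u=\max z$ exceeds $v$. Since $u<w$, we have $R(u)>u$. Theorem 4.1(3) then gives $a\ge u$, a contradiction.

If $z$ is high, then its limit pair satisfies $c>w$, $R(c)\ge c$ and $R(a)\le a$. So $R$ has a fixed point in $[c,a]$.

Finally, $W(t)\le L(t)$ for all $t$ implies $p\ge q$ on $\Gamma_0$, which also excludes high points from $\Gamma_0$. The last assertion now follows from Theorem 5.1. □

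We can now determine the best constant in Nau's theorem.

**Theorem 5.2.** *Consider Nau's model on $G(m,n)$, and let $v=v(m,n)$.*

(1) *If $e$ is symmetrically bounded by $h$ and $\min(f(h),f(r-h))>v$, then $D_d\to m/(m+n)$. When $m^b<(m+1)^{b-1}$, it suffices that $f(h)>v$. In particular, every symmetrically bounded $e$ is pathological on $G(1,n)$.*

(2) *If $0<c<v$, then there is an $e$ with values in $\{0,1,2\}$, symmetrically bounded by $0$, such that $\min(f(0),f(2))>c$ and $D_d\to1$.*

**Proof.** (1) Every error pair other than $(1,0)$ comes from a cut containing the least possible value. It therefore has $q\ge f(h)$ and $p\ge f(r-h)$. Since $f(h)>v$, Corollary 5.1.1 shows that no pair is low.

In case (1) of Theorem 3.2, there are no high points at all, by the same corollary. In case (2), $p>v=w$, so no pair is high. Theorem 5.1 completes the proof.

(2) Since $v>0$, we have $m\ge2$. Choose $a$ with $(c+v)/2<a<v$. Let $\Gamma$ be the polygonal tradeoff curve through $(1,0)$, $(2a,0)$, $(0,2a)$ and $(0,1)$. Its crossing level is $a$, and $\sigma(a)=0$ by Theorem 3.2. By Theorem 4.5, the curves $T^k\Gamma$ come arbitrarily close to $(0,0)$. This fixed point is attracting, because the Jacobian of $T^2$ vanishes there when $m\ge2$. Hence the orbit of some $(x,y)\in\Gamma$ tends to $(0,0)$.

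This point is low, so $x,y\le v$. Since $x+y\ge2a$, both coordinates are at least $2a-v>c$. Its values $p$ and $q$ thus satisfy
$$q>c,\qquad 1-q>\tfrac12>c,\qquad p>w>c,\qquad 1-p\ge x>c.$$
If $p+q\le1$, take $f=(q,\,1-p-q,\,p)$ and the cut containing only the lowest value. Otherwise take $f=(1-p,\,p+q-1,\,1-q)$ and the cut containing the two lowest values. In either case the cut has error pair $(x,y)$, so $D_d\to1$ by (2.6). □

In Nau's numerical survey [7, Table V], the only limits observed were $1$ and $m/b$. The next theorem explains this.

**Theorem 5.3.** *For each $G(m,n)$ there is a set $Z\subset[0,1]^2$ of area zero, containing neither corner, with the following property. If $W(t)\le L(t)$ for all $t$ and no error pair of $e$ lies in $Z$, then $D_d$ tends to $1$ or to $m/b$.*

**Proof.** Let $Z$ be the Borel set of low points whose orbits do not tend to $(0,0)$. The stated property follows from Theorem 5.1 and (2.6). It remains to show that $Z$ has area zero.

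The limit pair $(a,c)$ of a point of $Z$ has $0<a\le v$, so $Z$ is empty unless $m\ge2$. By Theorem 4.3, either $c=a=R(a)$, or $c=0$ and $a=F(a,0)$. There are finitely many such pairs. Each satisfies
$$F_x(a,c)=m\eta(a)\,F(a,c)/a=m\eta(a)\ge m\eta(v)>1.$$

Suppose that two distinct points of $Z$ lie in the open square on one vertical line, and that their even iterates have the same limit. The points are comparable, so their differences (4.2) satisfy
$$|\delta_{k+1}|=A_k|\delta_{k-1}|+B_k|\delta_k|.$$
Here $A_k,B_k>0$ because the orbits stay in the open square. Thus $\delta_k\ne0$ for all $k\ge0$. Along one parity class, $A_k\to F_x(a,c)>1$, which contradicts $\delta_k\to0$.

So each vertical line meets $Z$ in finitely many points of the open square, and Fubini's theorem applies. □

Now let $e$ be continuous. There is a threshold $t$ such that
$$L(t)=(1-W(t))^b, \tag{5.1}$$
and $a_0=W(t)$ is the crossing level of $\Gamma_0$. This single number decides whether $e$ is pathological.

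**Theorem 5.4.** *In the model of Section 2, let $e$ be continuous, and let $\sigma=\sigma(a_0)$ be given by (4.3).*

(1) *If $\sigma=0$, then $D_d\to1$.*

(2) *If $0<\sigma<w$, then $D_d$ converges to a limit strictly between $m/b$ and $1$. This limit depends on $e$ only through $\sigma$.*

(3) *If $\sigma=w$, then $D_d\to m/b$.*

(4) *If $\sigma>w$, then $\limsup D_d<m/b$.*

**Proof.** By Theorem 4.5, the crossing levels $a_k$ of $\Gamma_k$ tend to $\sigma$. Part (1) follows from (2.6).

Recall that $\min z\le a_k\le\max z$ for $z\in\Gamma_k$. Thus a low point in $\Gamma_0$ forces $\sigma<w$, and a high point forces $\sigma>w$. If there is neither, then Theorem 5.1(3) gives $(1-a_k)^b-a_k\to0$, so $\sigma=w$. The three cases of Theorem 5.1 are therefore exactly $\sigma<w$, $\sigma>w$ and $\sigma=w$. This proves (3), (4) and the lower bound in (2).

Let $0<\sigma<w$. By the Arzelà–Ascoli theorem, tradeoff curves parametrized by $\tau=y-x$ form a compact set under uniform convergence. Let $\Lambda$ and $\Lambda'$ be subsequential limits of the curves $\Gamma_k$, possibly for two different evaluation functions with the same $\sigma$. Both pass through $(\sigma,\sigma)$, and all their points have $\sigma$-histories by Corollary 4.4.1.

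The parameter values at which these curves lie in the open square form open intervals $I$ and $I'$ containing 0. On $I\cap I'$ the curves agree, by Theorem 4.4(1). By continuity they agree at the endpoints of $I\cap I'$, so $I=I'$. Beyond an endpoint, monotonicity forces each curve to follow the side of the square that it has reached until it arrives at a corner. Hence $\Lambda=\Lambda'$.

Thus $\Gamma_k$ converges to a curve $\Lambda$ that depends on $e$ only through $\sigma$. Let $\gamma$ be the nondecreasing function associated with $\Lambda$ as in Section 2.4. Then $\gamma_k\to\gamma$ outside a countable set, so the integrals (2.4) converge to the corresponding integral for $\gamma$. This limit is less than 1, because $\gamma(s)\ge\sigma$ for $s>(1-\sigma)^b$. □

**Corollary 5.4.1.** *Let $e$ be continuous on $G(m,n)$. Choose $t$ as in (5.1), put $p=L(t)$ and $q=W(t)$, and suppose that $0<q<p$. Define*
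$$m_c=\frac{\ln(p/q)}{\ln\bigl((1-q)/(1-p)\bigr)},$$
*which depends only on $e$ and $b$. Then $D_d\to m/b$ if $m<m_c$, and $D_d\to1$ if $m>m_c$. If $m=m_c$, then $D_d$ has a limit strictly between these values.*

**Proof.** The hypothesis gives $0<q<w$. Also
$$R(q)=(1-p)^m(1-q)^n=\frac{p(1-p)^m}{(1-q)^m},$$
so $R(q)-q$ has the sign of $m_c-m$. By Theorem 3.2, $\sigma(q)$ equals $w$, $0$ or $q$ according as this sign is positive, negative or zero. Apply Theorem 5.4. □

Call a continuous $e$ *informative* if $W(t)<L(t)$ whenever $0<W(t)<1$. For example, normal distributions of equal variance are informative as soon as won positions have the larger mean, however small the difference.

**Corollary 5.4.2.** *Let $e$ be continuous and informative.*

(1) *$D_d\to1$ on every $G(m,n)$ with $m^b>(m+1)^{b-1}$. Hence $e$ is pathological on at most $(1+o(1))\,b/\ln b$ of the $b-1$ trees with $m+n=b$.*

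(2) *If $L(t)/W(t)\to K\in(1,\infty)$ as $W(t)$ decreases to $0$, then*
$$m_c\sim\frac{\ln K}{K-1}\cdot\frac b{\ln b}\qquad(b\to\infty).$$

**Proof.** Informativeness gives $a_0<w$. Under the hypothesis of (1), Theorem 3.2 gives $\sigma(a_0)=0$, so $D_d\to1$. That hypothesis fails only when $m<(1-w)/w$, and $(1-w)/w\sim b/\ln b$.

In (2), continuity implies that $L$ vanishes wherever $W$ does, so (5.1) gives $q>0$. Since $q<w\to0$, we have $p\sim Kq$. Then $(1-q)^b=p$ gives $bq\sim\ln(1/q)$, whence $q\sim(\ln b)/b$. The numerator of $m_c$ tends to $\ln K$, and its denominator is asymptotic to $(K-1)q$. □

To summarize, Theorem 5.1 decides pathology in every case. On $G(m,n)$, the number $v(m,n)$ is the best constant in Nau's theorem. For continuous functions with $a_0<w$, it is also the exact crossing level that separates asymptotically perfect decisions from random ones.

## 6. Numerical Examples

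The rounded values in this section are illustrations. None of the proofs depends on them.

### 6.1. The Size of the Improvement

Table I compares the two constants.

**Table I. Nau's Constant and the Best Possible Constant**

| $(m,n)$ | $(1,1)$ | $(2,1)$ | $(2,8)$ | $(2,38)$ | $(5,35)$ | $(15,25)$ |
|---|---|---|---|---|---|---|
| $w(m+n)$ | 0.382 | 0.318 | 0.165 | 0.066 | 0.066 | 0.066 |
| $v(m,n)$ | 0 | 0.245 | 0.012 | 0.00066 | 0.017 | 0.066 |

Nau's function $e_6$ has $f=(6,15,24,33)/78$, and his theorem applies to it only when $b\ge33$. Its three nontrivial cuts have $(p,q)=(33,6)/78$, $(57,21)/78$ and $(72,45)/78$. None is high, since $p>q$.

On $G(2,1)$, the first cut has $x\approx0.249>v$ and the other two have $y>v$. So $e_6$ is pathological by Corollary 5.1.1. On $G(3,2)$, the first cut gives
$$q_0,\dots,q_5\approx0.077,\ 0.164,\ 0.025,\ 0.196,\ 0.001,\ 0.292.$$
The last term exceeds $w(5)\approx0.245$, and the other two cuts start above $w(5)$. So $e_6$ is pathological by Theorem 5.1. Both conclusions agree with [7, Table V].

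### 6.2. Breaking Ties at the Leaves

Add an independent uniform variable on $(-\frac12,\frac12)$ to each static value of $e_6$. The result is continuous and informative, with $K=5.5$. For $b=40$, equation (5.1) gives $q\approx0.0382$ and $p\approx0.210$, whence $m_c\approx8.6$. This is the example of Section 1. The perturbation carries no information about the game, yet it changes the limit from $m/40$ to 1 for every $m\ge9$.

### 6.3. Intermediate Limits

On $G(m,n)$, case (2) of Theorem 5.4 occurs only when $a_0=v$. When $M$ is random, it can be the typical case.

Let $b=4$, $\Pr[M=1]=1/3$ and $\Pr[M=4]=2/3$. Then $R'(0)=4/3>1$. Also $R'(w)>1$ by (3.1), because $E[M]=3$ and $w>1/4$. Hence $0<\sigma(a)<w$ whenever $0<a<w$. Every continuous $e$ with $0<a_0<w$, however accurate or weak, has a limiting probability of correct decision strictly between $m/4$ and 1.

## 7. Discussion and Conclusions

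### 7.1. Summary of Results

For the trees and error model of Section 2, pathology has been characterized exactly. Nau's constant is optimal on the trees $G(m,n)$ with $m>(1-w)/w$, and it can be lowered on all the others.

The results also show how strongly his conclusion depends on discreteness. A symmetrically bounded function of finite range is pathological on all but finitely many $G(m,n)$. A continuous informative function is pathological on a vanishing proportion of them. Continuity does not remove pathology altogether, however. On $G(1,n)$, every continuous function with $a_0>0$ is pathological, by Theorems 3.2 and 5.4.

### 7.2. Limitations

The theorems concern the minimax rule, a constant branching factor, and evaluations that are independent given the tree and whose distributions do not change with depth. They do not cover the arbitrary fixed trees of [8], or correlated errors.

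For distributions with atoms, the exact criterion involves the recurrence (2.3), and Corollary 5.1.1 is only a sufficient condition in closed form. When $\Gamma_0$ has a high point, deep search has been shown to be worse than guessing, but $D_d$ has not been shown to converge.

## Glossary

| Term | Meaning |
|---|---|
| corners | the error pairs $(1,0)$ and $(0,1)$ (Section 2.3) |
| crossing level | the number $a$ such that $(a,a)$ is on a given tradeoff curve (Section 4) |
| $D_d$ | probability of correct decision at depth $d$ (Section 2.2) |
| $F$, $T$ | the recurrence and the map for error pairs (Section 2.3) |
| $\Gamma_k$ | set of error pairs of $e_k$ (Section 2.3) |
| high, low | having an orbit with $\inf q_k>w$, or with $\sup q_k<w$ (Section 5) |
| $L$, $W$ | distributions of $e$ at lost and won nodes (Section 2.2) |
| $M$ | number of winning moves at a won node (Section 2.1) |
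| $R(a)$ | the polynomial $F(a,a)$ (Section 3.1) |
| $\sigma(a)$ | the fixed point of $R$ selected by (4.3) |
| $v$ | critical error level (Definition 3.1) |
| $w$ | root in $(0,1)$ of $(1-w)^b=w$ (Section 1) |
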